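# On the global validity of entropy in blind separation of dependent sources: uniform abundances and log-concave Dirichlet abundances with a rare material

Claude

*Autonomous unpublished manuscript*

## Abstract

Caiafa showed that dependent sources obeying the *linear conditional expectation* (LCE) law are stationary points of the *Shannon entropy* (SE) and of the *generic absolute (GA) moments* of a unit-variance mixture. His motivating example was material abundances in spectral unmixing. We strengthen stationarity to global optimality for standard models of such abundances.

Suppose that $n\ge3$ abundances are uniform on the simplex, or are Dirichlet with all parameters at least one and smallest mean at most $1/24$. We prove that the global minimizers of the SE are exactly the sources of smallest mean, up to sign. For every Dirichlet law, each source of mean at most $1/2$ is a strict local minimum. The global result rests on an entropy power inequality with an explicit gain due to the asymmetry of one summand.

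We also treat a nonparametric class of abundances, generated by independently labelled patches, with all means below $1/3$. There the local maxima of the GA moment of any real order $\beta\ge5$ are exactly the sources, up to sign.

**Keywords:** Dependent component analysis, Blind source separation, Spectral unmixing, Dirichlet distribution, Entropy power inequality, Generic absolute moments

## Introduction

In blind spectral unmixing one observes $\mathbf x=\mathbf A\mathbf U$. The unknown matrix $\mathbf A$ has full column rank, and the abundances $U_1,\dots,U_n$ are nonnegative with sum one. The linear functions of $\mathbf x$ are then exactly the mixtures

$$X=w_1U_1+\dots+w_nU_n. \tag{1}$$

One would like to isolate an abundance by optimizing a function of the law of $X$ at fixed variance.

For independent non-Gaussian sources, minimizing the SE has a global justification. By the entropy power inequality, no mixture has lower entropy than the least Gaussian source [2]. For dependent sources, Caiafa [1, Theorems 4 and 5] showed that the LCE law makes the derivatives of the SE and of the GA moments vanish at a source. Those theorems speak of local extrema, but the proofs give stationary points, and we exhibit an LCE source at an inflection point. They also leave open whether a distant mixture scores better than every source. This article answers the global question for the abundance models named in the abstract.

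After describing the models and earlier work, we prove the entropy power inequality and use it to remove one source from a mixture. Induction then identifies the global minima of the SE. The local results, some particular cases and the conclusions follow. Auxiliary estimates are proved in the appendices.

### Notation and assumptions

Write $p_i=E[U_i]>0$, and let $S_i$ be $U_i$ normalized to zero mean and unit variance. Extrema are always taken over the sphere of centered, unit-variance mixtures. All results concern population quantities.

The SE of $X$ is $h(X)=-\int f_X\log f_X$, and its GA moment is $\mu_\beta=E|X|^\beta$. We put

$$N(X)=\frac{e^{2h(X)}}{2\pi e},\qquad D(X)=\frac12\log\frac{\operatorname{Var}X}{N(X)},\qquad \operatorname{GM}(Y)=e^{E\log Y}\quad(Y>0).$$

The negentropy $D$ is invariant under invertible affine maps, and minimizing the SE at unit variance means maximizing $D$. We write $D(a,b)$ for the negentropy of the $\mathrm{Beta}(a,b)$ law.

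Further, $Z$ is a standard Gaussian variable with distribution function $\Phi$, and $G_a$ is a gamma variable of shape $a$ and scale one. The quantile function of $X$ is $Q_X$, and $\psi$ is the digamma function.

### Models for the abundances

The Dirichlet law with parameters $\alpha_1,\dots,\alpha_n>0$ has density proportional to $\prod u_i^{\alpha_i-1}$ on the simplex. It is a standard building block of abundance models [3]. We put

$$c=\sum_i\alpha_i,\qquad \alpha=\min_i\alpha_i,$$

so that $p_i=\alpha_i/c$. The law is log-concave when $\alpha\ge1$, and uniform when all parameters equal one.

For GA moments we use a larger class, which we call *patch models*. A pixel contains patches of random areas $J_k\ge0$, with $\sum J_k\le1$ and $E\sum J_k^2>0$. Their labels $\xi_k$ are i.i.d., independent of the areas, with $P(\xi_k=i)=p_i$. The remaining area is shared in the proportions $p_i$, so that

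$$U_i=p_i+\sum_kJ_k\left(1_{\{\xi_k=i\}}-p_i\right). \tag{2}$$

Every Dirichlet law has this form [4], as do multinomial proportions.

Let $I$ be a nonempty proper set of materials, and put $U_I=\sum_{i\in I}U_i$ and $p_I=E[U_I]$. Conditioning on the areas and on the events $\{\xi_k\in I\}$ gives

$$E[U_i\mid U_I]=\frac{p_iU_I}{p_I}\quad(i\in I),\qquad E[U_i\mid U_I]=\frac{p_i(1-U_I)}{1-p_I}\quad(i\notin I).$$

Thus the LCE law holds. It holds equally for every partial sum $U_I$, so it cannot distinguish sources from these mixtures.

### Relationship with previous works and new contributions

The closest works are [1] and its continuation for moments [5]. Local minima of the SE for independent sources are studied in [6]. The identifiability theory of [7,8] relaxes independence as far as pairwise mean independence, which is the uncorrelated case of the LCE law. Abundances fall outside that case.

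Third moments are known to recover a uniform simplex [9] and Dirichlet models [10]. Extremal even moments of marginals of convex bodies are studied in [11], and the minimal central sections of the regular simplex were recently determined in [12]. These results do not concern entropy.

Entropy inequalities for dependent summands in [13–15] involve conditional entropies, dependence corrections or sign symmetry. The best applicable bound known to us is that of Melbourne, Nayar and Roberto [16]: every log-concave variable of unit variance has $h\ge1$. It is attained by the exponential law and does not locate the minimizing mixture.

Our main contribution, Theorems 1 and 2, is the sharp inequality

$$h(X)\ge\min_i h(S_i)\qquad(\operatorname{Var}X=1), \tag{3}$$

with all its equality cases. We prove it for uniform abundances, and for Dirichlet abundances with $\alpha\ge1$ and $c\ge24\alpha$. To our knowledge it is new even for the uniform simplex. Theorems 3 and 4 are the two complementary results stated in the abstract.

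Lemma 1 starts from Rioul's transport proof of the entropy power inequality [17], whose deficit was exploited by Courtade, Fathi and Pananjady [18]. The step we add is a reflection that makes the gain explicit. Appendix 1 uses van Zwet's convex transform order [19] and the cube-root transformation of Wilson and Hilferty [20]. The reduction to few distinct coefficients in Theorem 4 is in the spirit of Székely and Bakirov [21].

## An entropy power inequality for an asymmetric summand

We measure the asymmetry of a variable $L$ by the number $C(L)\ge1$ defined by

$$\log C(L)=E\log\cosh d(Z),\qquad d(z)=\frac12\log\frac{Q_L'(\Phi(z))}{Q_L'(\Phi(-z))}. \tag{4}$$

**Lemma 1.** *(Gain from asymmetry): Let $L,M$ be independent, with finite variances and entropies. Suppose that each density is continuous and positive on an open interval and zero outside it. Then $N(L+M)$ is at least the largest eigenvalue of*

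$$\begin{pmatrix}N(L)&C(L)\sqrt{N(L)N(M)}\\ C(L)\sqrt{N(L)N(M)}&N(M)\end{pmatrix}.$$

*Proof.* Write $L=T_1(Z_1)$ and $M=T_2(Z_2)$, where $Z_1,Z_2$ are independent standard Gaussians, $T_1=Q_L\circ\Phi$ and $T_2=Q_M\circ\Phi$. A change of variables gives $\operatorname{GM}(T_1'(Z_1))^2=N(L)$, and similarly for $M$.

Take $s_1,s_2>0$ with $s_1^2+s_2^2=1$. Write $Z_1=s_1Z-s_2Z'$ and $Z_2=s_2Z+s_1Z'$, with $Z,Z'$ independent standard Gaussians. Given $Z'$, the sum $L+M$ is an increasing $C^1$ function of $Z$. Hence

$$h(L+M)\ge h(L+M\mid Z')=h(Z)+E\log\left(s_1T_1'(Z_1)+s_2T_2'(Z_2)\right).$$

The expectation is unchanged if $Z_1$ is replaced by $-Z_1$. Put $R_\pm=T_1'(\pm Z_1)$ and $R=T_2'(Z_2)$. Adding the two versions gives

$$N(L+M)\ge\operatorname{GM}\left(s_1^2R_+R_-+s_1s_2(R_++R_-)R+s_2^2R^2\right).$$

The geometric mean is superadditive, and $R_++R_-=2\sqrt{R_+R_-}\cosh d(Z_1)$. Therefore

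$$N(L+M)\ge s_1^2N(L)+2s_1s_2C(L)\sqrt{N(L)N(M)}+s_2^2N(M).$$

Maximize over $s_1,s_2$. □

Replacing $C(L)$ by one gives the classical inequality. We need the gain for the logarithm of a beta variable.

**Lemma 2.** *(Log-beta summand): Let $V\sim\mathrm{Beta}(b,a)$ with $a\ge1$, and put $C=C(-\log V)$. Then $C^2-1\ge2/(5a)$. If $a=1$, then $C=e/2$.*

The proof is in Appendix 1.

## Removing one source from a Dirichlet mixture

Let $\mathbf U$ be Dirichlet with all parameters at least one, and let $X$ in (1) be nonconstant. With $\bar w=\sum p_iw_i$, we have $\operatorname{Var}X=\sum p_i(w_i-\bar w)^2/(c+1)$.

Relabel so that $|w_1-\bar w|$ is maximal, and put $a=\alpha_1$ and $b=c-a$. After an affine change of $X$, we may assume that $w_1=0$ and $\bar w=b/c$. Then $0\le w_i\le2b/c$ for all $i$, and

$$X=VY,\qquad V=1-U_1,\qquad Y=\sum_{i>1}w_i\frac{U_i}{V}. \tag{5}$$

Here $V\sim\mathrm{Beta}(b,a)$. It is independent of $(U_i/V)_{i>1}$, which is Dirichlet with parameters $(\alpha_i)_{i>1}$. We have $EY=1$ and $\operatorname{Var}Y=v/(b+1)$, where

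$$0\le v:=\frac1b\sum_{i>1}\alpha_iw_i^2-1\le\frac{b-a}{c}.$$

In particular, $a\le b$. Put

$$t=\frac{cv}{a},\qquad x=\frac vb,\qquad u=\frac a{bc},\qquad\gamma=1+\frac2{3c}.$$

Since $\operatorname{Var}X=\operatorname{Var}V+E[V^2]\operatorname{Var}Y$, we obtain

$$\operatorname{Var}X=(1+t)\operatorname{Var}V,\qquad 1+t\le\frac ba,\qquad x=ut,\qquad cx\le1-\frac ab. \tag{6}$$

If $v=0$, then $X$ is an affine function of $U_1$ and $D(X)=D(a,b)$. The next lemma handles the other case.

**Lemma 3.** *(Induction step): Suppose that $v>0$. Let $D_*\in\mathbb R$ and $0<g\le1$ satisfy*

$$g\le e^{2D_*-2D(Y)}\frac{\operatorname{GM}(V)^2}{E[V^2]}. \tag{7}$$

*With $C$ as in Lemma 2, we have $D(X)<D_*$ provided that*

$$\gamma x+\log\big(1+(1-g)t\big)-\log\left(1+\frac{(C^2-1)gt}{1+t}\right)<2D_*-2D(a,b). \tag{8}$$

*Proof.* We first bound $\operatorname{GM}(Y)$. Put $b'=b/(1+v)\ge c/2$. For $s>0$, the function $w\mapsto\log(1+sw)/w$ is convex. Jensen's inequality with weights $\alpha_iw_i/b$ gives

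$$\sum_{i>1}\alpha_i\log(1+sw_i)\ge b'\log(1+sb/b').$$

So, for independent gamma variables, the Laplace transform of $\sum_{i>1}w_iG_{\alpha_i}$ is at most that of $(b/b')G_{b'}$. The sum has the law of $G_bY$ with independent factors. Using $\log y=\int_0^\infty(e^{-s}-e^{-sy})\,ds/s$ and the trigamma bound (15) of Appendix 2, we get

$$E\log Y\ge\psi(b')+\log\frac b{b'}-\psi(b)=-\int_{b'}^b\left(\psi'(y)-\frac1y\right)dy\ge-\frac{\gamma x}2. \tag{9}$$

The variables $V$ and $Y$ have bounded log-concave densities on bounded intervals. Thus Lemma 1 applies to $L=-\log V$ and $M=-\log Y$. For $W=V,Y,X$ we have $N(W)=N(-\log W)\operatorname{GM}(W)^2$. By (6), (7) and (9), the ratio $N(X)/(e^{-2D_*}\operatorname{Var}V)$ is therefore at least the largest eigenvalue of

$$\begin{pmatrix}A&C\sqrt{AB}\\C\sqrt{AB}&B\end{pmatrix},\qquad A=e^{2D_*-2D(a,b)-\gamma x},\quad B=gt.$$

Here we used that this eigenvalue increases with the entries.

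Condition (8) rearranges to $(1+t-A)(1+t-B)<C^2AB$. So the eigenvalue exceeds $1+t$, and $N(X)>e^{-2D_*}\operatorname{Var}X$. □

## Global minima of SE

**Theorem 1.** *Global minima of SE (uniform case): Let $n\ge3$ abundances be uniform on the simplex. Every centered, unit-variance mixture satisfies*

$$h(X)\ge1-\frac1{n-1}+\frac12\log\frac{n^2(n+1)}{(n-1)^3},$$

*with equality if and only if $X=\pm S_i$ for some $i$.*

*Proof.* The $\mathrm{Beta}(1,b)$ law has entropy $1-1/b-\log b$ and variance $b/((b+1)^2(b+2))$. The claim is therefore $D(X)\le D(1,n-1)$, with equality exactly for affine functions of one abundance.

For $n=3$, normalize the coefficients to $0,m,1$, with $0\le m\le1$. Then $X$ is triangular, with entropy $1/2-\log2$ and variance $(1-m+m^2)/18$. The variance is maximal exactly at $m=0$ and $m=1$, which proves this case.

For $n\ge4$, use (5) with $a=1$ and $b=n-1\ge3$, and put $D_*=D(1,b)$. We must show that $D(X)<D_*$ when $v>0$. By induction, $D(Y)\le D(1,b-1)$. Since $\operatorname{GM}(V)=e^{-1/b}$ and $E[V^2]=b/(b+2)$, the right side of (7) is at least

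$$g_b=e^{-2/(b-1)}\frac{b^4}{(b-1)^3(b+1)}.$$

We have $g_3=81/(32e)>9/10$. For $b\ge4$, the bounds $\log\frac b{b-1}\ge\frac2{2b-1}$ and $\log(1+\frac1b)\le\frac1b$ give

$$g_b-1\ge\log g_b\ge-\frac{b+1}{b(b-1)(2b-1)}\ge-\frac1{5(b-1)}.$$

So $g=1-1/(5(b-1))\ge9/10$ satisfies (7) for all $b\ge3$. By Lemma 2, $(C^2-1)g>3/4$. Hence the left side of (8) is at most

$$\Psi(t)=\frac{7t}{6b(b+1)}+\frac t{5(b-1)}-\log\left(1+\frac{3t}{4(1+t)}\right).$$

This function is convex and vanishes at zero. Moreover,

$$\Psi(b-1)\le\frac7{36}+\frac15-\log\frac32<0.$$

It is therefore negative for $0<t\le b-1$. The right side of (8) is zero, so Lemma 3 applies. □

For unequal parameters we use the following facts, proved in Appendix 2. There are functions $\Delta$ and $\Theta$, vanishing at infinity, such that for $c=a+b$ and $V\sim\mathrm{Beta}(b,a)$,

$$D(a,b)=\Delta(a)+\Delta(b)-\Delta(c)-\Theta(c),\qquad \log\frac{E[V^2]}{\operatorname{GM}(V)^2}=2\Theta(b)-2\Theta(c). \tag{10}$$

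For $y\ge1$ they satisfy

$$\frac1{3y^2}\le-\Delta'(y)\le\frac1{3y^2}+\frac7{40y^3},\qquad \frac1{y^2}-\frac1{3y^3}\le-\Theta'(y)\le\frac1{y^2}. \tag{11}$$

**Theorem 2.** *Global minima of SE (Dirichlet case): Let $n\ge3$ abundances be Dirichlet, with all $\alpha_i\ge1$ and $\min_ip_i\le1/24$. Then (3) holds. The global minimizers of the SE are exactly the variables $\pm S_i$ with $\alpha_i=\alpha$.*

*Proof.* Denote the sum of the given parameters by $c_0\ge24\alpha$, and put $D_*=D(\alpha,c_0-\alpha)$. We prove the following statement by induction on the number of components.

*For every Dirichlet vector with parameters at least $\alpha$ and parameter sum $c\le c_0$, every nonconstant mixture has $D(X)\le D_*$. In the notation of (5), equality requires $v=0$, $a=\alpha$ and $c=c_0$.*

This implies the theorem, since the stated sources attain $D_*$.

Put $k=c/a\ge2$ and $j=b/a=k-1$, and define

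$$\kappa=\frac25\left(k-\frac2j\right)\ge0,\qquad F=\gamma x+\log\frac{1+2x}{1+\kappa x}.$$

Suppose that $v>0$. There are then at least three components, and $D(Y)\le D_*$ by induction. By (10) and (11), $\operatorname{GM}(V)^2/E[V^2]\ge e^{-2u}$. So $g=1-2u>0$ satisfies (7), and $(1-g)t=2x$. Lemma 2, (6) and $b\ge j$ give

$$\frac{(C^2-1)gt}{1+t}\ge\frac{2gt}{5b}=\frac25\left(k-\frac2b\right)x\ge\kappa x.$$

Thus the left side of (8) is at most $F$. It remains to establish two facts:

- (a) $D(a,b)\le D_*$, with equality only if $a=\alpha$ and $c=c_0$.
- (b) $F<2D_*-2D(a,b)$ if $x>0$.

Fact (a) covers $v=0$, including the base case of two components. Fact (b) covers $v>0$, by Lemma 3.

*Case $k\ge10$.* In the region $c\ge10a$, $a\ge1$, equations (10) and (11) give

$$\frac{\partial}{\partial c}D(a,c-a)\ge\frac1{c^2}-\frac{0.51}{b^2}>0,\qquad \frac{\partial}{\partial a}D(a,c-a)\le-\frac1{3a^2}+\frac{0.51}{b^2}<0.$$

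Increase $c$ to $c_0$, then decrease $a$ to $\alpha$. This path stays in the region, which proves (a).

Also $\kappa>3.9$, $x\le1/10$ and $\gamma\le16/15$. For $x>0$ we obtain

$$F\le\frac{16}{15}x-\frac{1.9x}{1+3.9x}<0,$$

which proves (b).

*Case $2\le k<10$.* By (11), both $\Delta(y)$ and $\Delta(y)-1/(24y)$ decrease, and $\Theta(y)\le1/y$. Hence

$$D_*\ge\Delta(\alpha)-\frac1{24\alpha}\ge\Delta(a)-\frac1{24a}.$$

It follows that $D_*-D(a,b)\ge\Theta(c)-\Delta(b)+\Delta(c)-1/(24a)$. Integrating (11), and using $b\ge j$ and $c\ge k$, we find

$$2c\big(D_*-D(a,b)\big)\ge P_1:=2-\frac1{3k}-\frac2{3j}-\frac7{40}\left(\frac1{j^2}+\frac1{jk}\right)-\frac k{12}.$$

On the other hand, $\log\frac{1+2x}{1+\kappa x}\le(2-\min(\kappa,2))x$. By (6),

$$cF\le P_2:=\left(1-\frac1j\right)\left(3+\frac2{3k}-\min(\kappa,2)\right).$$

Since $P_2\ge0$, both (a) and (b) follow once we show that $P_1>P_2$.

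If $\kappa\ge2$, then $5<k<10$, and

$$P_1-P_2\ge1-\frac2{3k}-\frac7{20j^2}-\frac k{12}\ge1-\frac2{15}-\frac7{320}-\frac56>0.$$

If $\kappa<2$, expanding and using $1/k=1/j-1/(jk)$ gives

$$P_1-P_2=-\frac{13}{12}+\frac{19j}{60}+\frac2{15j}+\frac{179}{120j(j+1)}+\frac5{8j^2}.$$

This is convex in $j>0$. At $j=11/5$ its value exceeds $0.0149$ and its derivative lies in $(0,0.01)$. The tangent there is at least $0.0149-0.012>0$ for all $j\ge1$, so $P_1>P_2$. □

## Local extrema of SE and GA moments

The next result needs neither log-concavity nor a rare material.

**Theorem 3.** *Local minima of SE: Let $n\ge3$ abundances have any Dirichlet law. Put $a=\alpha_i$ and $b=c-a$. If $b(b+1)>a(a-2)$, and in particular if $p_i\le1/2$, then $\pm S_i$ are strict local minima of the SE.*

*Proof.* Up to an affine map, a mixture near $\pm S_i$ and distinct from it has the form $X=V(1+\varepsilon W)$, with $\varepsilon>0$ small. Here $V=1-U_i$, and $W$ is a centered, unit-variance mixture of $(U_l/V)_{l\ne i}$, independent of $V$. Such $W$ are uniformly bounded, and all estimates below are uniform in $W$.

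Put $L=-\log V$, and let $M$ be the centered version of $-\log(1+\varepsilon W)$. Then $M=O(\varepsilon)$ and $EM^2=\varepsilon^2+O(\varepsilon^3)$. In terms of mutual information,

$$h(X)-h(V)=I(M;L+M)-\frac{\varepsilon^2}2+O(\varepsilon^3),\qquad \frac{\operatorname{Var}X}{\operatorname{Var}V}=1+\frac{c(b+1)}a\varepsilon^2.$$

Let $M'$ be an independent copy of $M$, and let $\eta\in C_c^1(\mathbb R)$. The Donsker–Varadhan inequality gives

$$I(M;L+M)\ge E[M\eta(L+M)]-\log Ee^{M'\eta(L+M)}=\frac{\varepsilon^2}2E[2\eta'(L)-\eta(L)^2]+o(\varepsilon^2).$$

The supremum over $\eta$ of the last expectation is the Fisher information $\mathcal I$ of $L$. By [22, Theorem 4.2], it equals $\int f_L'^2/f_L$ if $f_L$ is absolutely continuous on $\mathbb R$, and is infinite otherwise.

Here $f_L(y)\propto e^{-by}(1-e^{-y})^{a-1}$ for $y>0$. Thus $\mathcal I=\infty$ if $a\le2$, while for $a>2$,

$$\mathcal I=E\left(b-\frac{(a-1)V}{1-V}\right)^2=b+\frac{b(b+1)}{a-2}.$$

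Whenever $\mathcal I>1+c(b+1)/a$, a suitable fixed $\eta$ gives $D(X)<D(V)$ for all small $\varepsilon$. This condition is automatic for $a\le2$. For $a>2$ it is equivalent to $b(b+1)>a(a-2)$. □

For GA moments we can exclude all other local maxima.

**Theorem 4.** *Local maxima of the GA moment: In a patch model with all $p_i<1/3$, let $\beta\ge5$ be real. The local maxima of $\mu_\beta$ are exactly $\pm S_1,\dots,\pm S_n$, and all are strict.*

*Proof.* Rescale the areas by a constant so that $E\sum J_k^2=1$. The normalized mixtures are

$$X=\sum_kJ_kw_{\xi_k},\qquad\sum_ip_iw_i=0,\qquad\sum_ip_iw_i^2=1.$$

Put $\varphi(z)=|z|^\beta$ and $X_k=X-J_kw_{\xi_k}$. For fixed $w$, define

$$\zeta(z)=\sum_kE[J_k\varphi'(X_k+J_kz)].$$

Since $\beta\ge5$, the function $\zeta''$ is strictly increasing, and $\zeta'''$ is nonnegative and convex.

We have $\partial\mu_\beta/\partial w_i=p_i\zeta(w_i)$. So $w$ is stationary exactly when $\zeta(w_i)=\lambda+\nu w_i$ for some $\lambda,\nu$ and all $i$. By Rolle's theorem, a stationary $w$ takes at most three values. Its Hessian on the sphere, along a tangent vector $e$, is

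$$H(e)=\sum_ip_ie_i^2\big(\zeta'(w_i)-\nu\big)+\sum_{k\ne m}E[J_kJ_me_{\xi_k}e_{\xi_m}\varphi''(X)]. \tag{12}$$

If $e$ has $p$-weighted mean zero on each level set of $w$, the second sum vanishes, by conditioning on the areas and all $w_{\xi_k}$. Consequently, at a local maximum, any value $z$ of $w$ with $\zeta'(z)>\nu$ is taken at only one index.

*Three values.* Let these be $z_1<z_2<z_3$, with total masses $q_1,q_2,q_3$, and put $\pi(z)=\prod(z-z_i)$. Then

$$\zeta(z)-\lambda-\nu z=\pi(z)\omega(z),\qquad \omega(z)=\zeta[z_1,z_2,z_3,z].$$

By the Hermite–Genocchi formula, the divided difference $\omega$ is positive and convex. Hence $\zeta'(z_i)-\nu=\pi'(z_i)\omega(z_i)$ has signs $+,-,+$. At a local maximum the two outer level sets must be singletons, so $q_1,q_3<1/3<q_2$.

Let $e$ equal $1/(q_i\pi'(z_i))$ on the $i$th level set. Then $E[e_\xi f(w_\xi)]=f[z_1,z_2,z_3]$ for every $f$, so $e$ is tangent. The first sum in (12) is

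$$\sum_{i=1}^3\frac{\omega(z_i)}{q_i\pi'(z_i)}>3\,\omega[z_1,z_2,z_3]\ge0.$$

In a term of the second sum, condition on the areas and the other labels. What remains is $J_kJ_m$ times the second divided difference, in each of $z$ and $z'$, of a function $\varphi''(y+J_kz+J_mz')$. This is nonnegative because $\varphi^{(4)}$ is convex. Thus $H(e)>0$, and $w$ is not a local maximum.

*Two values.* Every such $w$ is stationary. Changing its sign if needed, assume that the larger value has mass $q\le1/2$. The values are $r=\sqrt{(1-q)/q}$ and $l=-1/r$, and $\nu=(\zeta(r)-\zeta(l))/(r-l)$.

Appendix 3 shows that

$$E\zeta''(W)\ge0 \tag{13}$$

if $W$ is centered and is either uniform or triangular with decreasing density.

Let $W_1$ be uniform on $[l,r]$, so that $EW_1\ge0$. Since $\zeta''$ is strictly increasing, (13) gives

$$\zeta'(r)-\nu=\frac1{r-l}\int_l^r(z-l)\zeta''(z)\,dz>\frac{r-l}2E\zeta''(W_1)\ge0.$$

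At a local maximum the value $r$ is therefore taken at one index, so $X$ is a source.

Conversely, at a source we have $q<1/3$. Let $W_2$ have density proportional to $r-z$ on $[l,r]$. Its mean is $(r^2-2)/(3r)>0$, so (13) gives

$$\nu-\zeta'(l)=\frac{r-l}2E\zeta''(W_2)>0.$$

Every tangent vector vanishes at the source's index and has weighted mean zero on the others. Hence (12) is negative definite. □

## Some particular cases

(1) *Equally abundant materials.* Take a symmetric Dirichlet law with parameter one and $n\ge3$, or with any parameter at least one and $n\ge24$. By Theorems 1 and 2, the set of global minimizers of the SE is exactly $\{\pm S_1,\dots,\pm S_n\}$.

(2) *A rare material.* Theorem 2 also applies to few materials. For parameters $(2,20,26)$, the only global minimizers are $\pm S_1$. By Theorem 3, the other two sources are strict local minima.

(3) *The LCE law alone does not give an extremum.* Take Dirichlet parameters $(2,1,3)$ and use the parameterization in the proof of Theorem 4. The source $S_1$ corresponds to $w=(2,-1,-1)/\sqrt2$, and $e=(0,3,-1)/\sqrt2$ is a unit tangent vector. Along $w\cos\theta+e\sin\theta$, the moment $\mu_4$ is a strictly increasing affine function of

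$$\sum_ip_i(w_i\cos\theta+e_i\sin\theta)^4=\frac32-4\cos\theta\sin^3\theta+2\sin^4\theta.$$

So $S_1$ is an inflection point. The conclusion of [1, Theorem 5] must be read as stationarity, and an extremum needs a further hypothesis.

## Conclusions and discussion

The minimum-entropy principle for independent sources extends to uniform abundances in every dimension. It also extends to log-concave Dirichlet abundances in which some material has mean at most $1/24$. The dependence costs a loss in each multiplicative step (5), and the asymmetry gain of Lemma 1 offsets enough of it to close the induction.

We have not proved (3) for every Dirichlet law. Parameters below one are not covered, nor are nonuniform laws whose means all exceed $1/24$. The constant $24$ comes from our estimates and is not claimed to be optimal. Unlike Theorem 4, the entropy theorems do not exclude additional local optima.

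## Appendix 1

We prove Lemma 2. Put $L=-\log V$ and $G=G_a$. If $a=1$, then $Q_L'(s)=1/(b(1-s))$, so

$$\log C=-\int_0^1\log\big(2\sqrt{s(1-s)}\big)\,ds=1-\log2.$$

For general $a\ge1$, let $z>0$ and $s=\Phi(z)$. We show that

$$\frac{Q_L'(s)}{Q_L'(1-s)}\ge\frac{Q_G'(s)}{Q_G'(1-s)}\ge\left(\frac{Q_G(s)}{Q_G(1-s)}\right)^{2/3}\ge e^{4z/(3\sqrt a)}. \tag{14}$$

*First inequality.* It suffices to show that the increasing map $T$ carrying $G$ to $L$ is convex. Otherwise there are $\lambda>0$ and $m$ such that $T(y)-\lambda y-m$ has signs $-,+,-$ at three increasing points. The difference of the distribution functions of $L$ and $\lambda G+m$ then takes signs $+,-,+$. It vanishes at $\pm\infty$, so $f_L-f_{\lambda G+m}$ takes signs $+,-,+,-$ at four increasing points. All four are positive, and the last three exceed $m$.

For $y>\max(0,m)$, the function $\chi=\log(f_L/f_{\lambda G+m})$ satisfies

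$$\chi''(y)=(a-1)\left(\frac1{(y-m)^2}-\frac1{4\sinh^2(y/2)}\right).$$

If $m\ge0$, then $\chi$ is convex, which excludes the signs $-,+,-$. If $m<0$, the four signs force $\chi''$ to be positive somewhere and negative later. This is impossible because $2\sinh(y/2)-y+m$ is increasing.

*Second inequality.* The density of $R=G^{1/3}$ is $e^{-\ell(r)}$, where

$$\ell(r)=(a-\tfrac13)(y-\log y)+\text{const},\qquad y=\frac{r^3}{a-1/3}.$$

Thus $\ell'(r)$ is a positive multiple of $(y-1)y^{-1/3}$. The pairs on which $y-\log y$ takes equal values are

$$y_\pm=\frac{\vartheta e^{\pm\vartheta}}{\sinh\vartheta},\qquad\vartheta>0.$$

With $\tau=2\vartheta/3$, the inequality $(1-y_-)y_-^{-1/3}\ge(y_+-1)y_+^{-1/3}$ reduces to $2\sinh\tau+\tanh\tau\ge3\tau$. This classical inequality follows by differentiation and the arithmetic–geometric mean inequality.

So at each level, $\ell$ is at least as steep on the left of the mode as on the right. Integrating with $\ell$ as the variable, the left tail beyond any level has mass at most that of the right tail. Hence the mode is at most the median, and $f_R(Q_R(1-s))\ge f_R(Q_R(s))$. Equivalently, $Q_R'(s)\ge Q_R'(1-s)$. Now use $Q_G'=3Q_G^{2/3}Q_R'$.

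*Third inequality.* The superlevel sets of the density of $\log(G/a)$ are the intervals $[\log y_-,\log y_+]$, of length $2\vartheta$. At their endpoints the density is proportional to $e^{-aq(\vartheta)}$, where

$$q(\vartheta)=\vartheta\coth\vartheta+\log\frac{\sinh\vartheta}{\vartheta}.$$

The partial fraction expansion of $\coth$ gives

$$q'(\vartheta)=\sum_{m\ge1}\left(\frac{4\vartheta\pi^2m^2}{(\vartheta^2+\pi^2m^2)^2}+\frac{2\vartheta}{\vartheta^2+\pi^2m^2}\right)\le\vartheta.$$

Thus $e^{-aq(\vartheta)+a\vartheta^2/2}$ is nondecreasing. Every interval of length $2\vartheta$ therefore has probability at most

$$\frac{\int_0^\vartheta e^{-aq}}{\int_0^\infty e^{-aq}}\le P(|Z|\le\vartheta\sqrt a).$$

The variable $\log G$ lies in $[\log Q_G(1-s),\log Q_G(s)]$ with probability $P(|Z|\le z)$. This interval has length at least $2z/\sqrt a$, which completes (14).

Finally, put $\delta=2/(3\sqrt a)$. By (4) and (14), $|d(z)|\ge\delta|z|$. Since $\log\cosh y\ge y^2/2-y^4/12$, we get $\log C^2\ge\delta^2-\delta^4/2>0$. Using $e^y-1\ge y+y^2/2$ for $y\ge0$,

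$$C^2-1\ge\delta^2-\frac{\delta^6}2\ge\frac{292}{729a}>\frac2{5a}.\qquad\square$$

## Appendix 2

Define

$$\Delta(y)=\tfrac12\log(2\pi ey)-y-\log\Gamma(y)+(y-1)\psi(y),\qquad \Theta(y)=\tfrac12\log\big(y(y+1)\big)-\psi(y).$$

Both vanish at infinity, by Stirling's formula. For $V\sim\mathrm{Beta}(b,a)$,

$$h(V)=\log\frac{\Gamma(a)\Gamma(b)}{\Gamma(c)}-(a-1)\psi(a)-(b-1)\psi(b)+(c-2)\psi(c),$$

$$\operatorname{Var}V=\frac{ab}{c^2(c+1)},\qquad E[V^2]=\frac{b(b+1)}{c(c+1)},\qquad E\log V=\psi(b)-\psi(c).$$

These identities give (10).

The standard enveloping expansion of the trigamma function [23] states that, for $y>0$,

$$\psi'(y)=\frac1y+\frac1{2y^2}+\frac1{6y^3}-\frac{\theta(y)}{30y^5},\qquad0<\theta(y)<1. \tag{15}$$

It follows that

$$-\Delta'(y)=\frac1{3y^2}+\frac1{6y^3}+\frac{\theta(y)(y-1)}{30y^5},$$

$$-\Theta'(y)=\frac1{y^2}-\frac1{3y^3}+\frac1{2y^3(y+1)}-\frac{\theta(y)}{30y^5}.$$

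For $y\ge1$ we have $0\le(y-1)/y^2\le1/4$ and $1/(30y^2)\le1/(2(y+1))\le1/4$. This proves (11).

## Appendix 3

We prove (13). Call a bounded variable $W$ *right-skewed* if $Ef(W)\ge Ef(-W)$ for every $C^1$ function $f$ with convex derivative. Such functions have nonnegative third divided differences. Symmetric variables are right-skewed. The property is preserved by nonnegative scaling, bounded limits and independent sums, the last by reflecting one summand at a time.

Let $W$ be centered with values $l=-1/r$ and $r\ge1$. Let the quadratic $P$ agree with $f$ at $r$, and to first order at $l$. Then $f\le P$ on $(-\infty,r]$, so

$$Ef(-W)\le EP(-W)=EP(W)=Ef(W).$$

Thus $w_{\xi_k}$ is right-skewed.

Next let $W$ have density $2(2-z)/9$ on $[-1,2]$. Let the quadratic $P$ interpolate $f$ at $-1,0,1$. Both $f-P$ and $f_W-f_{-W}$ have weak signs $-,+,-,+$ on the intervals cut out by these points. Since $EP(W)=EP(-W)$, integrating their product shows that $W$ is right-skewed.

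Now take $W$ as in (13), independent of the patch model. Given the areas, each $X_k+J_kW$ is right-skewed. The function $\varphi'''$ is odd and has a convex derivative. Therefore

$$E\zeta''(W)=\sum_kE[J_k^3\varphi'''(X_k+J_kW)]\ge0.\qquad\square$$
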